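\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Vsec}{\mathsf{Val}^{\mathrm{sec}}}
\newcommand{\Vpub}{\mathsf{Val}^{\mathrm{pub}}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\risk}{\mathsf{risk}}
\newcommand{\Loss}{\mathsf{Loss}}

\begin{document}
\title{The Value of Reliable Queries\\ in Adversarial Link Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An attacker deletes edges from a network, and an analyst, who can check $k$ node pairs with reliable queries, must predict links. We determine the value of this game for $n$-node networks drawn from an arbitrary bounded graphon at density scale $\rho$, for every deletion budget. If the queries are secret, $\rho n\to\infty$ and $1\ll k\rho\ll n$, the value converges to an explicit limit that does not depend on $k$. Asymptotically optimal attacks are anonymizations, which hide each node's latent type in a list of decoys. An asymptotically optimal defense queries uniformly random pairs, runs in polynomial time, and knows neither the graphon nor the budget. For a known model with $q$ blocks, $O(\log^2 q/\rho)$ queries come within any fixed distance of the limit, already at degree $O(\log q)$, and this number of queries is optimal. In contrast, if the queries are announced before the attack, as in the existing Stackelberg model, an arbitrarily small increase in the deletion rate cancels any $o(n/\rho)$ of them.
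\end{abstract}

\begin{IEEEkeywords}
Link prediction, reliable queries, graphons, anonymity, minimax risk
\end{IEEEkeywords}

\section{Introduction}

Link prediction infers unseen relationships from the observed part of a network~\cite{LK}. People who want their relationships to stay unseen can defeat standard predictors by concealing other edges~\cite{Waniek,ZhouAttack}. Zhou, Michalak and Vorobeychik~\cite{ZMV} proposed a defense in which the analyst makes a few \emph{reliable queries}, whose answers cannot be altered. They showed that optimizing these queries for local similarity metrics is NP-hard, and gave heuristics. In their experiments a few queries prevented much of the damage, and further queries had diminishing returns. This leaves three basic questions open. How much damage can reliable queries prevent? How many are needed? What is the worst attack on an analyst who has them?

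We answer these questions for networks in which each node has a latent type, and nodes of types $x,x'$ are linked with probability $\rho W(x,x')$ for an arbitrary graphon $W$ with values in $[0,1]$. The attacker sees the types and the network and may delete a prescribed fraction of the edges. The analyst may use any predictor, and her loss is averaged over all pairs.

Our first result is the exact asymptotic value of the game. One attack is to give each node a list of types containing its true type, and to thin each pair of nodes to the smallest link probability consistent with their two lists. Let $V(\delta)$ be the largest loss that such an \emph{anonymization} forces within budget $\delta$. We prove that no attack does better against a few secret random queries, and that no defense with $o(n/\rho)$ adaptive queries does better against anonymization. The value is therefore $V(\delta)$ throughout the range $1/\rho\ll k\ll n/\rho$ (Theorem~\ref{thm:value}).

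Our second result locates the start of this plateau. For a known model with $q$ types and fixed accuracy, $O(\log^2 q/\rho)$ queries suffice (Theorem~\ref{thm:upper}), and some models require that many (Theorem~\ref{thm:log}). Such a sample contains only $O(\log^2q)$ edges in expectation, so for large $q$ most types are not incident to any verified edge.

Our third result concerns the order of play. In~\cite{ZMV} the attacker observes the reliable queries before acting. We show that he can then neutralize $o(n/\rho)$ queries at negligible extra cost (Theorem~\ref{thm:public}). In some dense models, constantly many secret queries give a loss smaller, by any desired factor, than is attainable with $o(n)$ public ones.

The main step is to turn an arbitrary attack into an anonymization. We identify one quadratic inequality on the analyst's beliefs about the types. The truth satisfies it, because the attacker can only delete. Conversely, decoys sampled from any belief with the right type frequencies that satisfies it form an anonymization that is nearly within budget. A short list of such beliefs can be built without queries, and the queries select among the resulting predictions.

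Our game differs from that of~\cite{ZMV}, where the similarity metric is fixed, the target set is arbitrary, and the attacker cares about one link. We do not give an approximation algorithm for that problem. Our upper bounds hold whatever the attacker's motive, and our lower bounds hold for all predictors, including all similarity metrics.

\section{Related Work}

Robust inference in block models has mostly concerned community detection, under monotone changes~\cite{MPW} or a small fraction of arbitrary ones~\cite{MMV,DdNS,LM,MRW}. Robust estimators of block graphons appear in~\cite{Chen}. Recently, Hopkins et al.~\cite{Hopkins} came within $\eps$ of the optimal uncorrupted accuracy for two communities, when the corruption rate is small enough in terms of $\eps$. These works allow insertions, and several treat bounded degree sharply. We do neither. To our knowledge, however, the exact optimal loss at every deletion rate had not been determined for general block models or graphons.

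Producing a list from untrusted data and selecting from it with trusted data is the semi-verified paradigm of Charikar, Steinhardt and Valiant~\cite{CSV}. On graphs, Basu et al.~\cite{Basu} combine queries with a randomly subsampled block model, and Bressan et al.~\cite{Bressan} use label queries to find adversarially inserted nodes. Hiding individuals in groups is the idea of $k$-anonymity~\cite{Sweeney}, applied to networks by Hay et al.~\cite{Hay}, among others. Here a version of it emerges as the optimal strategy of an unrestricted attacker.

Our defense uses several known tools. Its smoothing step is a dense model theorem~\cite{GT,RTTV}, proved by boosting in the manner of~\cite{TTV}. Guessing the labels of a few random nodes comes from algorithms for dense problems~\cite{AKK}, and gives similar quasi-polynomial bounds for free games~\cite{AIM}. Comparing a predictor's true loss with the loss it expects is the idea of loss outcome indistinguishability~\cite{LossOI}.

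\section{Link Prediction with Latent Types}

A \emph{graphon} is a symmetric measurable function $W:\Omega^2\to[0,1]$ on a standard probability space $(\Omega,\mu)$. Its mean is $\bar w$. Nodes $u\in[n]$ have independent types $x_u\sim\mu$, and $P_{uv}=W(x_u,x_v)$. Given the types, each pair of distinct nodes is an edge of $G$ independently with probability $\rho P_{uv}$. The scale $\rho\in[1/n,1]$ is known.

A \emph{$q$-block model} $(\nu,B)$, with $q\ge2$, is a graphon $B$ on $([q],\nu)$. We say that $W$ is \emph{$\eta$-close} to it if, for some measurable $\kappa:\Omega\to[q]$ and independent $x,x'\sim\mu$,
\[
\TV(\kappa_*\mu,\nu)\le\eta,\qquad \E|W(x,x')-B(\kappa x,\kappa x')|\le\eta .
\]
Here $\TV$ is total variation distance. Step functions are dense in $L^1$, so for each $\eta>0$ every graphon is $\eta$-close to a block model with rational parameters.

We identify graphs with adjacency matrices and write $\av{F}=n^{-2}\sum_{u,v}F_{uv}$. Products and functions of $n\times n$ matrices are entrywise. Logarithms are natural, and constants in $O(\cdot)$ are absolute unless indicated.

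A \emph{prediction} is a matrix $z$ with entries in a compact set $Z\subseteq[0,1]$, and $\Loss(z)=\av{\ell(z,P)}$. We allow any continuous $\ell:Z\times[0,1]\to[0,1]$ such that $\ell(z,p)$ is $2$-Lipschitz in $p$ and $\ell(z,p)-\ell(z',p)$ is affine in $p$. Fixing $z_0\in Z$, we can write
\begin{equation}\label{eq:affine}
\ell(z,p)=\ell(z_0,p)+\alpha(z)+\beta(z)p,
\end{equation}
with $|\alpha|\le1$ and $|\beta|\le2$. This covers the squared loss $(z-p)^2$ and the expectation of a bounded continuous loss on a fresh link. It also covers classification at a threshold $\theta$, with $\ell(1,p)=(\theta-p)_+$ and $\ell(0,p)=(p-\theta)_+$.

Let $z^*(p)$ be the least minimizer of $\ell(\cdot,p)$, and let $\ell^*(p)$ be the minimum. Running times count arithmetic operations and evaluations of $\exp$, $\ell$ and $z^*$.

\section{Robust Link Prediction Model}

\subsection{Defense and Attack Models}

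A \emph{$\delta$-attack} is a randomized map from $(x,G)$ to a subgraph $H\subseteq G$ that deletes at most $\delta\rho n^2/2$ edges, roughly a fraction $\delta/\bar w$ of them. The analyst sees $H$, learns $G_{uv}$ for $k$ pairs of her choice, and outputs a prediction.

\subsection{Game Formulation}

In the \emph{secret} game the attacker knows the analyst's strategy but not her coins, and she may query adaptively after seeing $H$. In the \emph{public} game she first announces her query set, and the attack may depend on it. We write $\Vsec_k(\delta)$ and $\Vpub_k(\delta)$ for the infimum over her strategies of the supremum over $\delta$-attacks of $\E\,\Loss$. Both players may know $W$ and $\delta$. For $k=0$ the common value is $\Val_0(\delta)$, and $\Vsec_k\le\Vpub_k\le\Val_0$.

\subsection{Anonymization}

For lists $L,L'\in\Omega^s$, define
\begin{align*}
m(L,L')&=\min_{i,j}W(L_i,L'_j),\\
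r(L,L')&=\min_{z\in Z}\frac1{s^2}\sum_{i,j}\ell\big(z,W(L_i,L'_j)\big).
\end{align*}

\begin{definition}
An \emph{anonymization} is a distribution $\Lambda$ on $\Omega^s$, for some $s\ge1$, such that a uniformly random entry of $L\sim\Lambda$ has law $\mu$. For independent $L,L'\sim\Lambda$, let
\[
\cost(\Lambda)=\bar w-\E\, m(L,L'),\qquad \risk(\Lambda)=\E\, r(L,L').
\]
The \emph{anonymization value} is
\[
V(\delta)=\sup\{\risk(\Lambda):\cost(\Lambda)\le\delta\}.
\]
\end{definition}

In particular $V(0)=\E\,\ell^*(W(x,x'))$ is the loss of an analyst who knows all types. Since a minimum is at most an average, for $b\sim\mu$ independent of $L$ we have
\begin{equation}\label{eq:oneside}
\E\min_iW(L_i,b)\ge\E\, m(L,L').
\end{equation}

\begin{lemma}\label{lem:cont}
For $\delta\ge0$ and $\eta>0$, $V(\delta+\eta)\le V(\delta)+3\eta^{1/3}$.
\end{lemma}
\begin{proof}
Let $\Delta=\delta+\eta$ and $\cost(\Lambda)\le\Delta$. For $p\ge m$, the Lipschitz property gives $\ell(z^*(m),p)\le\ell^*(p)+4(p-m)$. Hence $\risk(\Lambda)\le V(0)+4\Delta$.

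Next, with probability $t=\sqrt{\eta/\Delta}$, replace the list by $(b,\dots,b)$ with $b\sim\mu$. By~\eqref{eq:oneside}, the new cost is at most $(1-t^2)\Delta=\delta$. The risk falls by at most $2t$. Thus $V(\Delta)-V(\delta)\le\min(2t,4\Delta)\le(4t^2\cdot4\Delta)^{1/3}=(16\eta)^{1/3}$.
\end{proof}

\section{Query Complexity}

Our first two lower bounds use \emph{thinning}. The nodes carry i.i.d.\ marks that determine their types, and $M_{uv}\in[0,P_{uv}]$ is a symmetric function of the marks of $u$ and $v$. Each edge is kept independently with probability $M_{uv}/P_{uv}$. Given the marks, the pairs are independent and $uv\in H$ with probability $\rho M_{uv}$. A pair outside $H$ is an edge of $G$ with probability
\[
\rho(P_{uv}-M_{uv})/(1-\rho M_{uv})\le\rho .
\]
The number of deletions, divided by $\rho n^2/2$, has mean at most $\E(P_{12}-M_{12})$ and variance $O(1/n)$. If $\E(P_{12}-M_{12})\le\delta-\eta$, the budget $\delta$ is exceeded with probability $O(1/(n\eta^2))$. Deleting nothing in that event gives a $\delta$-attack and changes the expected loss by $O(1/(n\eta^2))$. We may therefore analyze the unmodified thinning.

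\begin{lemma}\label{lem:info}
Let $Y$ include $H$ and the analyst's coins. Suppose that, given $(\Theta,Y)$, the pairs outside $H$ are edges of $G$ independently, each with probability at most $\rho$. Then the answers $\mathbf a$ to $k$ adaptive queries satisfy $I(\Theta;\mathbf a\mid Y)\le2k\rho$.
\end{lemma}
\begin{proof}
Condition on $Y$ and the earlier answers, which determine the next query. A repeated query or a pair in $H$ gives no information. Otherwise, given $\Theta$, the answer is Bernoulli with some parameter $p\le\rho$. If $\rho\le1/2$, its information is at most
\[
\E\,\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(\rho))\le\frac{\rho^2}{\rho(1-\rho)}\le2\rho .
\]
If $\rho>1/2$, it is at most $\log2\le2\rho$. Apply the chain rule.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $W$, $\ell$, $\delta$ and $k$,
\[
\Vsec_k(\delta)\ge V(\delta)-O\big(n^{-1/7}+\sqrt{k\rho/n}\big).
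\]
\end{theorem}
\begin{proof}
Let $\eta=n^{-3/7}$. Every strategy has expected loss at least $V(0)-1/n$, so Lemma~\ref{lem:cont} settles the case $\delta\le\eta$. Otherwise choose $\Lambda$ with cost at most $\delta-\eta$ and risk at least $V(\delta)-4\eta^{1/3}$.

Mark node $u$ with a list $L^u\sim\Lambda$ and an independent uniform position $J_u\in[s]$, with $x_u=L^u_{J_u}$. The attacker does this by sampling the mark conditionally on $x_u$. He thins to $M_{uv}=m(L^u,L^v)$.

Let $Y$ consist of all the lists, $H$, and the analyst's coins. The law of $H$ given the marks depends only on the lists. So the positions are independent and uniform given $Y$, and Lemma~\ref{lem:info} applies to $\Theta=(J_u)_u$. By independence, for any matching of $\lfloor n/2\rfloor$ pairs $uv$,
\[
\sum_{uv}I(J_u,J_v;\mathbf a\mid Y)\le I(\Theta;\mathbf a\mid Y)\le2k\rho .
\]
Average over matchings and apply Pinsker's and Jensen's inequalities. On average over $u\ne v$, the law of $(J_u,J_v)$ given $(Y,\mathbf a)$ is within expected total variation $O(\sqrt{k\rho/n})$ of uniform. Under the uniform law, every prediction for $uv$ has loss at least $r(L^u,L^v)$. The expected loss is thus at least $\risk(\Lambda)-1/n-O(\sqrt{k\rho/n})$. Enforcing the budget costs $O(1/(n\eta^2))=O(n^{-1/7})$.
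\end{proof}

Against very few queries the attacker can do much better than anonymization. He can delete the edges that break a large symmetry of the model.

\begin{theorem}\label{thm:log}
Take the squared loss and $\gamma\in(0,1/16]$. For every sufficiently large $q=4^d$ there is a $q$-block model with $V(\gamma)\le48\gamma^{3/2}$ such that
\[
\Vsec_k(3\gamma/4)\ge\gamma/32
\]
whenever $k\rho\le(\log^2q)/20$ and $n\ge C_\gamma q$, where $C_\gamma$ depends only on $\gamma$.
\end{theorem}
\begin{proof}
Let $\mu$ be uniform on $\Omega=\mathbb F_2^d\times\mathbb F_2^d$, and let
\[
\omega(a,b)=(a_1\cdot b_2+a_2\cdot b_1)\bmod2\in\{0,1\}.
\]
For $a\ne a'$, the functions $\omega(a,\cdot)$ and $\omega(a',\cdot)$ differ on half of $\Omega$. The group $\Gamma=GL_d(\mathbb F_2)$ has at least $2^{d^2-2}$ elements. It acts by $ga=(ga_1,g^{-\top}a_2)$ and preserves $\omega$. Distinct elements agree on at most half of $\Omega$.

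We first find a symmetric $D:\Omega^2\to\{0,1\}$ such that (i) each row has mean at most $1.2\gamma$, and (ii) for all $g\ne g'$, $D(ga,gb)\ne D(g'a,g'b)$ on at least a fraction $1.2\gamma$ of the pairs $(a,b)$. Choose $D$ with independent $\mathrm{Ber}(\gamma)$ entries, up to symmetry. Then (i) fails with probability at most $qe^{-\Omega(\gamma q)}$.

For (ii), the sets $\{ga,gb\}$ and $\{g'a,g'b\}$ coincide for at most a fraction $1/4+1/q$ of the pairs. So the fraction in (ii) has mean at least $2\gamma(1-\gamma)(3/4-1/q)\ge1.28\gamma$. Each independent entry changes it by at most $4/q^2$. By McDiarmid's inequality, (ii) fails with probability at most $2^{2d^2}e^{-\Omega(\gamma^2q^2)}$. Thus $D$ exists for large $q$. Set
\[
B=\sqrt\gamma\,\omega+D/2 .
\]

Next we bound $V(\gamma)$. Let $\cost(\Lambda)\le\gamma$. Let $i,j,i',j'$ be independent uniform positions, let $b\sim\mu$, and put $\iota=\Pr(L_i\ne L_j)$. If $\omega(a,b)\neq\omega(a',b)$, then $|B(a,b)-B(a',b)|\ge\sqrt\gamma$. By~\eqref{eq:oneside},
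\begin{align*}
\gamma&\ge\E\big[B(L_i,b)-\min_tB(L_t,b)\big]\\
&\ge\tfrac12\E|B(L_i,b)-B(L_j,b)|\ge\iota\sqrt\gamma/4 .
\end{align*}
By (i), $\E_bB(a,b)^2\le3\gamma$ for every $a$. For the squared loss, $r$ is a variance, so
\begin{align*}
\risk(\Lambda)&=\tfrac12\E\big(B(L_i,L'_{i'})-B(L_j,L'_{j'})\big)^2\\
&\le2\,\E\big(B(L_i,b)-B(L_j,b)\big)^2\\
&\le12\gamma\iota\le48\gamma^{3/2}.
\end{align*}

Finally, let the attacker thin to $M_{uv}=\sqrt\gamma\,\omega(x_u,x_v)$. By (i), $\E(P_{12}-M_{12})\le0.6\gamma$. Draw $g\in\Gamma$ uniformly and independently, and put $y_u=g^{-1}x_u$. Let $Y$ consist of $y$, $H$ and the analyst's coins. Since $M_{uv}=\sqrt\gamma\,\omega(y_u,y_v)$, the element $g$ is independent of $Y$.

With probability $1-O(\sqrt{q/n}/\gamma)$, the empirical law of $y$ is within $\gamma/10$ of uniform. In that event, by (ii), the matrices $P^g_{uv}=B(gy_u,gy_v)$ satisfy $\av{(P^g-P^{g'})^2}\ge\gamma/4$ for all $g\ne g'$. A prediction with loss below $\gamma/16$ then identifies $g$. By Lemma~\ref{lem:info} and Fano's inequality, $g$ is identified with probability at most $(2k\rho+\log2)/\log|\Gamma|$, which is below $0.3$ for large $d$. For large $C_\gamma$, the loss is therefore at least $\gamma/16$ with probability at least $1/2$, even after enforcing the budget $3\gamma/4$.
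\end{proof}

\begin{theorem}\label{thm:public}
For every $W$, $\ell$, $\delta$, $k$ and $\eta\in(0,1]$,
\[
\Vpub_k(\delta+\eta)\ge\Val_0(\delta)-\frac{10k\rho}{\eta n}.
\]
\end{theorem}
\begin{proof}
Fix a public strategy, with possibly random query set $S$. Generate each pair $uv\in S$ in two stages. It is \emph{active} with probability $\rho$, independently of the types, and an active pair is an edge with probability $P_{uv}$. The attacker can sample the active pairs from their conditional law given $(S,x,G)$. Let $U$ be the set of their endpoints, so that $\E|U|\le2k\rho$. Let $Y$ consist of $S$, $U$, the answers and the analyst's coins. The answers depend on the types only through those in $U$.

Take any $\delta$-attack for the game without queries. The attacker forms $(x',G')$ by redrawing the types in $U$, and then all pairs that lie in $S$ or meet $U$. Given $Y$, the pair $(x',G')$ has the original law, so it is independent of $Y$. He applies the $\delta$-attack to it and obtains $H'$. He outputs the graph $H\subseteq G$ obtained from $H'$ by removing all pairs that lie in $S$ or meet $U$.

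Beyond those of the $\delta$-attack, he deletes only edges of $G$ that meet $U$. Their expected number is at most $k\rho+2k\rho\cdot\rho n\le3k\rho^2n$. So he exceeds the budget $\delta+\eta$ with probability at most $6k\rho/(\eta n)$, and in that event he deletes nothing instead.

An analyst with no queries who sees $H'$ can sample $Y$ herself, form $H$, and run the public strategy. This strategy does not depend on the attack. Its losses against $x'$ and against $x$ differ by at most $2|U|/n$. Its worst-case expected loss thus exceeds that of the public strategy by at most $6k\rho/(\eta n)+4k\rho/n$.
\end{proof}

\section{Solution Approach}

We now match Theorem~\ref{thm:lower}. The analyst builds a short list of predictions from $H$ alone, and uses her queries only to choose among them.

\subsection{Choosing from a List}

\begin{lemma}\label{lem:conc}
Let $\mathcal G$ be a fixed finite family of matrices with entries in $[-2,2]$. Let $\eta\le1/2$, $n\ge4/\eta$ and $\rho n^2\ge C_0\eta^{-2}\log(|\mathcal G|/\eta)$, for a large absolute $C_0$. With probability at least $1-\eta$, every $F\in\mathcal G$ satisfies $|\av{F(G/\rho-P)}|\le\eta$.
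\end{lemma}
\begin{proof}
The diagonal contributes at most $2/n$. Given $x$, the off-diagonal part of $\rho n^2\av{F(G/\rho-P)}$ is a sum of independent centered variables bounded by $4$, with total variance at most $8\rho n^2$. Apply Bernstein's inequality and a union bound.
\end{proof}

The procedure \textit{Select} queries $k$ independent uniform pairs $(u,v)\in[n]^2$. It returns the member $z$ of a given list with the least sample mean of $\alpha(z_{uv})+\beta(z_{uv})G_{uv}/\rho$.

\begin{lemma}\label{lem:select}
Let $\mathcal Z$ be a fixed finite set of predictions. Suppose a list of at most $N$ of them is chosen, possibly depending on $(x,G,H)$, with the queried pairs independent of $(x,G)$ and the list. Let $\eta\le1/2$, $n\ge4/\eta$ and, for a large absolute $C_1$,
\[
\rho n^2\ge\frac{C_1}{\eta^2}\log\frac{|\mathcal Z|}\eta,\qquad k\rho\ge\frac{C_1}{\eta^2}\log\frac N\eta .
\]
With probability $1-O(\eta)$, \textit{Select} returns a prediction whose loss is within $4\eta$ of the best in the list.
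\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:conc} to the all-ones matrix and the matrices $\beta(z)$, $z\in\mathcal Z$. Condition on the list and on $(x,G)$ satisfying its conclusion, so that $\av{G/\rho}\le2$. For each listed $z$, the sampled terms are i.i.d., bounded by $3/\rho$, and have second moment at most $18/\rho$. By~\eqref{eq:affine}, their mean is within $\eta$ of $\Loss(z)-\av{\ell(z_0,P)}$. By Bernstein's inequality, all the sample means are within $\eta$ of their means with probability at least $1-\eta$.
\end{proof}

\subsection{Smoothing the Observed Graph}

Fix a $q$-block model $(\nu,B)$ and $\eps\in(0,1/2]$. Set
\[
s=\lceil\eps^{-2}\rceil,\qquad\eta=\eps^7,\qquad T=\lceil\eta^{-3}\log q\rceil .
\]
Write $m_B,r_B$ for the functions $m,r$ of the graphon $B$. For $L,L'\in[q]^s$, let $\tau(L,L')$ be the probability that a uniformly chosen minimizer $(i,j)$ of $B(L_i,L'_j)$ equals $(1,1)$. An assignment $\mathbf L$ of a list $L^u$ to each node defines a symmetric \emph{test} matrix $\tau^{\mathbf L}_{uv}=\tau(L^u,L^v)$. There are at most $q^{sn}$ tests.

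We replace $A=H/\rho$ by a bounded matrix that behaves like it on all tests. The procedure \textit{Smooth} uses a family $\mathcal F$ of symmetric matrices with entries in $[-1,1]$, a threshold $\xi$, and $R=\lceil4/\xi^2\rceil$. It starts from $h=0$ and searches for $F\in\mathcal F$ with $\av{F(A-h)}>\xi$. If it finds one, it replaces $h$ by $h+F/\sqrt R$, clipped to $[0,1]$, and repeats. It stops when the search fails, or after $R$ updates. Its output is symmetric and lies in a fixed set of at most $(|\mathcal F|+1)^R$ matrices. We use two versions.

\emph{Exhaustive version.} Here $\xi=\eta$, the search is exact, and $\mathcal F$ consists of the tests, the all-ones matrix, and their negatives.

\emph{Fast version.} Alon and Naor~\cite{AN} give a deterministic polynomial-time algorithm that finds a rectangle $S\times S'$ on which the sum of a given matrix has absolute value at least $c_0$ times the maximum over all rectangles, where $c_0\in(0,1]$ is absolute. We use it for the search, with $\xi=c_0\eta q^{-2s}$ and with $\mathcal F$ consisting of the matrices $\pm\frac12(1_{S\times S'}+1_{S'\times S})$.

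Each test is a combination of at most $q^{2s}$ rectangles with coefficients in $[0,1]$. So in both versions, a failed search implies
\begin{equation}\label{eq:smooth}
|\av{A-h}|\le\eta,\qquad|\av{\tau^{\mathbf L}(A-h)}|\le\eta\ \text{ for all }\mathbf L .
\end{equation}

Until Section~\ref{sec:final} we assume that $W$ is $\eta$-close to $(\nu,B)$ through $\kappa$, and that $n\ge q\eta^{-4}$. We also assume $\rho n\ge\eps^{-C_2}\log q$ in the exhaustive version and $\rho n\ge q^{\eps^{-C_2}}$ in the fast one, for a large absolute $C_2$. Let $c_u=\kappa(x_u)$ be the true labels, $\bar c$ their empirical law, and $B^c_{uv}=B(c_u,c_v)$.

\begin{lemma}\label{lem:good}
Under any $\delta$-attack, with probability $1-O(\eta)$,
\begin{gather}
\TV(\bar c,\nu)\le2\eta,\qquad\av{|P-B^c|}\le2\eta,\label{eq:g1}\\
\av h\ge\bar w-\delta-2\eta,\label{eq:g2}\\
\av{\tau^{\mathbf L}(h-B^c)}\le4\eta\ \text{ for all }\mathbf L.\label{eq:g3}
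\end{gather}
\end{lemma}
\begin{proof}
We have $\E\,\TV(\bar c,\kappa_*\mu)\le\sqrt{q/n}\le\eta^2$. The variables $\av{|P-B^c|}$ and $\av{G/\rho}$ have variance $O(1/n)$. Markov's and Chebyshev's inequalities give~\eqref{eq:g1} and $\av{G/\rho}\ge\bar w-\eta$ with probability $1-O(\eta)$.

Apply Lemma~\ref{lem:conc}, with accuracy $\xi/2$, to the tests and to all matrices $(F_1+\dots+F_R)_+/R$ with $F_t\in\mathcal F$. The logarithm of their number is $O(\xi^{-2}sn\log q)$, so our assumptions suffice.

Suppose \textit{Smooth} makes $R$ updates $F_t$, from states $h_t$. Put $F=\sum_tF_t$ and $h^*=1[F>0]$. Clipping does not increase the distance to $h^*$, so
\[
\av{(h_{t+1}-h^*)^2}\le\av{(h_t-h^*)^2}-\tfrac2{\sqrt R}\av{F_t(h^*-h_t)}+\tfrac1R .
\]
Summing gives $\sum_t\av{F_t(h^*-h_t)}\le\sqrt R$. Since $0\le A\le G/\rho$ and $P\le1$,
\[
\av{FA}\le\av{F_+G/\rho}\le\av{F_+}+R\xi/2=\av{Fh^*}+R\xi/2 .
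\]
Hence $R\xi<\sum_t\av{F_t(A-h_t)}\le\sqrt R+R\xi/2\le R\xi$, a contradiction.

So a search fails and~\eqref{eq:smooth} holds. The budget gives $\av A\ge\av{G/\rho}-\delta$, and~\eqref{eq:g2} follows. For~\eqref{eq:g3}, write
\[
h-B^c=(h-A)+(A-G/\rho)+(G/\rho-P)+(P-B^c).
\]
Against a test, these terms contribute at most $\eta$, $0$, $\eta$ and $2\eta$. The second bound uses that the attacker only deletes.
\end{proof}

\subsection{From Beliefs to Anonymizations}

A \emph{belief} $\pi$ gives each node $u$ a distribution $\pi_u$ on $[q]$. We view it as the law of $(u,a)$, with $u$ uniform and $a\sim\pi_u$, and write $\bar\pi$ for the law of $a$. The labeling $c$ is a belief made of point masses. Functions of one or two pairs $(u,a)$ extend linearly or bilinearly to beliefs.

The prediction of $\pi$ is $z^\pi_{uv}=z^*(\pi_u^\top B\pi_v)$. We associate with $\pi$ two symmetric kernels with values in $[-1,1]$:
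\begin{align*}
\psi_\pi\big((u,a),(v,b)\big)&=\ell\big(z^\pi_{uv},B(a,b)\big),\\
\phi_\pi\big((u,a),(v,b)\big)&=\big(h_{uv}-B(a,b)\big)\,\E\,\tau(L,L').
\end{align*}
In the second line $L_1=a$ and $L'_1=b$, and the other entries of $L$ and $L'$ are drawn independently from $\pi_u$ and $\pi_v$, respectively.

Thus $\psi_\pi(\pi,\pi)$ is the loss that $\pi$ expects, and $\psi_\pi(c,c)$ is its loss under the true labels. The next proposition is the central step.

\begin{proposition}\label{prop:round}
Assume~\eqref{eq:g2} and~\eqref{eq:g3}. For every belief $\pi$:
\begin{enumerate}
\item[(a)] $\phi_\pi(c,c)\le5\eta$.
\item[(b)] If $\TV(\bar\pi,\nu)\le3\eta$ and $\phi_\pi(\pi,\pi)\le6\eta$, then $\psi_\pi(\pi,\pi)\le V(\delta)+O(\eps)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Give each node $u$, independently, a list that starts with $c_u$ and continues with $s-1$ samples from $\pi_u$. Then $\phi_\pi(c,c)$ and $\E\av{\tau^{\mathbf L}(h-B^c)}$ differ only in the terms with $u=v$, and so by at most $1/n\le\eta$. Apply~\eqref{eq:g3}.

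(b) Draw a uniform node $u$ and a list $L$ of $s$ independent samples from $\pi_u$. Let $(v,L')$ be an independent copy. Given $(u,v)$, the entries within each list are exchangeable. So a uniformly chosen minimizer of $B(L_i,L'_j)$ is uniform on $[s]^2$ and independent of $(u,v,m_B(L,L'))$. When it equals $(1,1)$, we have $B(L_1,L'_1)=m_B(L,L')$. Therefore
\[
\phi_\pi(\pi,\pi)=s^{-2}\big(\av h-\E\,m_B(L,L')\big).
\]
With~\eqref{eq:g2}, this gives
\begin{equation}\label{eq:m}
\E\,m_B(L,L')\ge\bar w-\delta-2\eta-6s^2\eta .
\end{equation}

Given $(u,v)$, the average $s^{-2}\sum_{i,j}B(L_i,L'_j)$ has mean $\pi_u^\top B\pi_v$. Its variance is at most $1/(2s)$, because terms that share neither index are independent. The function $p\mapsto\min_z(\alpha(z)+\beta(z)p)$ is $2$-Lipschitz, so~\eqref{eq:affine} yields
\begin{equation}\label{eq:r}
\E\,r_B(L,L')\ge\psi_\pi(\pi,\pi)-\sqrt{2/s}.
\end{equation}

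It remains to correct the marginals. Each entry of $L$ has law $\bar\pi$, and $\TV(\bar\pi,\kappa_*\mu)\le4\eta$. Use a maximal coupling on each entry to change its law to $\kappa_*\mu$. A list changes with probability at most $4s\eta$, so $\E\,m_B$ and $\E\,r_B$ change by at most $8s\eta$.

Now replace each label $a$ by a sample from $\mu$ conditioned on $\kappa=a$. Each entry then has law $\mu$, so we have an anonymization $\Lambda$ for $W$. Each of the $s^2$ values $W(L_i,L'_j)$ differs from its block value by at most $\eta$ in expectation. By~\eqref{eq:m} and~\eqref{eq:r},
\begin{align*}
\cost(\Lambda)&\le\delta+2\eta+6s^2\eta+8s\eta+s^2\eta\le\delta+17s^2\eta,\\
\risk(\Lambda)&\ge\psi_\pi(\pi,\pi)-\sqrt{2/s}-8s\eta-2\eta .
\end{align*}
Since $s^2\eta=O(\eps^3)$, Lemma~\ref{lem:cont} completes the proof.
\end{proof}

\subsection{Computing the List}

We need a belief that passes the two checks in Proposition~\ref{prop:round}(b) and does not underestimate its own loss. A belief that fails one of these requirements can be moved toward the truth by multiplicative weights. The true label of a single random \emph{anchor} node gives an unbiased estimate of the required direction. The analyst does not know these labels, so Algorithm~\ref{alg} tries them all. It makes no queries.

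\begin{algorithm}
\caption{AnchorList}\label{alg}
\begin{algorithmic}[1]
\State $h\gets\textit{Smooth}(H)$
\State draw independent uniform anchors $v_1,\dots,v_T\in[n]$
\For{each guess $(b_1,\dots,b_T)\in[q]^T$}
\State $\pi_u\gets$ uniform on $[q]$, for all $u$
\For{$t=1,\dots,T$}
\If{$\TV(\bar\pi,\nu)>3\eta$}
\State $f(u,a)\gets1[\bar\pi(a)>\nu(a)]$
\Else
\If{$\phi_\pi(\pi,\pi)>6\eta$}
\State $K\gets\phi_\pi$
\Else
\State $K\gets-\psi_\pi$; add $z^\pi$ to the list
\EndIf
\State $f(\cdot)\gets K(\cdot,\pi)+K(\cdot,(v_t,b_t))$
\EndIf
\State $\pi_u(a)\gets\pi_u(a)e^{-\eta f(u,a)/16}$; normalize each $\pi_u$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:list}
Algorithm~\ref{alg} lists at most $Tq^T$ predictions. Under any $\delta$-attack, with probability $1-O(\eta)$, one of them has loss at most $V(\delta)+O(\eps)$.
\end{proposition}
\begin{proof}
Condition on $(x,G,H)$ satisfying Lemma~\ref{lem:good}. The anchors remain independent and uniform. Follow the run with $b_t=c_{v_t}$ for all $t$. Let $\pi^t$ and $f_t$ be its belief and function in round $t$, and put
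\[
X_t=f_t(\pi^t)-f_t(c),\qquad g_t=\E[X_t\mid v_1,\dots,v_{t-1}].
\]

Exponential weights with $q$ experts, step $\lambda$ and losses in $[-2,2]$ has regret at most $(\log q)/\lambda+2\lambda T$ on every loss sequence~\cite[Thm.~2.2]{CBL}. Apply this at each node $u$, against the expert $c_u$, and average over $u$. As $\eta\le1/128$,
\[
\sum_tX_t\le\frac{16\log q}\eta+\frac{\eta T}8\le\frac{\eta T}4 .
\]
Since $|X_t|\le4$, Azuma's inequality gives $\sum_tg_t\le3\eta T/4$, except with probability $e^{-\Omega(\eta^2T)}=O(\eta)$. So some round has $g_t<\eta$. Write $\pi=\pi^t$ for such a round.

If $\TV(\bar\pi,\nu)>3\eta$, then $g_t\ge\TV(\bar\pi,\nu)-\TV(\bar c,\nu)>\eta$ by~\eqref{eq:g1}. So this round uses a kernel $K$, which is determined by the earlier anchors. The pair $(v_t,b_t)$ is a fresh sample from the belief $c$. By symmetry of $K$,
\[
g_t=K(\pi-c,\pi+c)=K(\pi,\pi)-K(c,c).
\]
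If $\phi_\pi(\pi,\pi)>6\eta$, this exceeds $\eta$ by Proposition~\ref{prop:round}(a). Hence $\pi$ passes both checks, $z^\pi$ is listed, and $\psi_\pi(c,c)-\psi_\pi(\pi,\pi)=g_t<\eta$. By~\eqref{eq:g1} and Proposition~\ref{prop:round}(b),
\[
\Loss(z^\pi)\le\psi_\pi(c,c)+4\eta\le V(\delta)+O(\eps).\qedhere
\]
\end{proof}

\subsection{An Optimal Strategy for the Analyst}\label{sec:final}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $\eps\in(0,1/2]$, let $\mathcal M$ be a finite set of $q$-block models, and suppose that
\begin{gather*}
n\ge\eps^{-C}(q+\log|\mathcal M|),\qquad\rho n\ge\eps^{-C}\log q,\\
k\rho\ge\eps^{-C}(\log^2q+\log|\mathcal M|).
\end{gather*}
Then a single secret strategy, which queries $k$ uniformly random pairs, has expected loss at most $V(\delta)+\eps$ for every $W$ that is $\eps^C$-close to a member of $\mathcal M$, every $\delta$, and every $\delta$-attack. If also $\rho n\ge q^{\eps^{-C}}$, there is such a strategy with running time $|\mathcal M|\,q^{\eps^{-C}\log q}\,\mathrm{poly}(n,k)$.
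\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg} for each model in $\mathcal M$, pool the lists, and apply \textit{Select}. If the pool is empty, predict arbitrarily. No step uses $\delta$.

The pool has size at most $N=|\mathcal M|Tq^T$, and $\log N\le\log|\mathcal M|+\eps^{-O(1)}\log^2q$. A listed prediction is determined by the model, the matrix $h$, the anchors, the guess and the round. It therefore lies in a fixed set $\mathcal Z$ with
\[
\log|\mathcal Z|\le\log|\mathcal M|+O\big(\xi^{-2}sn\log q+T\log(nq)\big).
\]
Since $q\le n$, the last term is at most $\eps^{-O(1)}n\log q$ in the exhaustive version, and at most $\eps^{-O(1)}q^{O(s)}n$ in the fast one. So for large $C$, both Proposition~\ref{prop:list} and Lemma~\ref{lem:select} apply. As losses lie in $[0,1]$, the expected loss is at most $V(\delta)+O(\eps)$. Now rescale $\eps$ by a constant and increase $C$.

For each model, the fast version of \textit{Smooth} makes at most $R$ polynomial-time searches, and each of the $Tq^T$ rounds takes $n^2q^{O(s)}$ operations. \textit{Select} takes $O(Nk)$ operations. This gives the running time.
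\end{proof}

For a known model, take $|\mathcal M|=1$. Theorem~\ref{thm:log}, with $\gamma$ a small constant, shows that the order $\log^2q/\rho$ is optimal for every sufficiently small fixed $\eps$. If only $q$ is known, a grid of models with $\log|\mathcal M|=O(q^2\log(1/\eps))$ suffices. If nothing is known, we still obtain the exact value.

\begin{theorem}\label{thm:value}
Suppose that $\rho n\to\infty$, $k\rho\to\infty$ and $k\rho/n\to0$. For every graphon $W$, loss $\ell$ and budget $\delta\ge0$,
\[
\lim_{n\to\infty}\Vsec_k(\delta)=V(\delta).
\]
The limit is attained by a polynomial-time strategy that queries uniformly random pairs and depends on neither $W$ nor $\delta$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:lower} gives the lower bound. For the upper bound, enumerate all pairs consisting of a rational $\eps\in(0,1/2]$ and a rational block model. Run the fast version of Algorithm~\ref{alg} on the first $J$ pairs, pool the lists, and apply \textit{Select}.

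For fixed $J$, the pool has size $O_J(1)$ and lies in a fixed set of size $e^{O_J(n)}$. It is computed in time $O_J(1)\,n^{O(1)}$. Since $\rho n$ and $k\rho$ diverge, we can let $J\to\infty$ so slowly that the time stays polynomial and Lemma~\ref{lem:select} applies with accuracy $o(1)$. This choice does not involve $W$ or $\delta$.

Fix $W$ and a rational $\eps$. Some rational block model is $\eps^7$-close to $W$. For large $n$ this pair is among the first $J$, and the assumptions of Proposition~\ref{prop:list} hold for it. The worst-case expected loss is then at most $V(\delta)+O(\eps)+o(1)$. Let $\eps\to0$.
\end{proof}

\section{Examples and Consequences}

\subsection{Two Communities}

Let the types be uniform signs, let $W(x,x')=\bar w+\lambda xx'$ with $\lambda>0$, and take the squared loss. For $\delta\le\lambda$, put $g=1-\delta/\lambda$. We claim that
\[
V(\delta)=\begin{cases}\lambda\delta,&\delta\le(2\sqrt2-2)\lambda,\\[2pt]
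\lambda^2\Big(1-\dfrac g{(\sqrt2-\sqrt g)^2}\Big),&\text{otherwise.}\end{cases}
\]

Let $\sigma$ be the mean entry of a list, and let $p_\pm\le1/2$ be the probability that $\sigma=\pm1$. Put $t=p_++p_-$ and $\Delta=|p_+-p_-|$. Then
\[
\cost=\lambda(1-t^2-\Delta^2),\qquad\risk=\lambda^2\big(1-(\E\sigma^2)^2\big).
\]
As $\E\sigma=0$, for $t<1$ we have $\E\sigma^2\ge t+\Delta^2/(1-t)$, and long lists approach equality.

We minimize this subject to $t^2+\Delta^2\ge g$. If $t\ge\sqrt g$, the minimum is $\sqrt g$. Otherwise $t\ge\sqrt{g/2}$, and the best choice $\Delta^2=g-t^2$ gives the concave function $1+2t-(1-g)/(1-t)$. Its endpoint values are $\sqrt g$ and $\sqrt g/(\sqrt2-\sqrt g)$. The latter is smaller exactly when $0<g<3-2\sqrt2$, and it is then feasible. This proves the claim. Thus an attacker with a large budget treats the two communities differently: he anonymizes all of one and only part of the other.

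\subsection{Secret versus Public Queries}

Take the model of Theorem~\ref{thm:log}, in which $V(0)=0$, with budget $\gamma$ and with $n$ and $\rho n$ large. Without queries the loss is at least $\gamma/32$. By Theorem~\ref{thm:public} with $\eta=\gamma/4$, it remains at least $\gamma/64$ with up to $\gamma^2n/(2560\rho)$ public queries. By Theorem~\ref{thm:upper}, $O_\gamma(\log^2q/\rho)$ secret queries reduce it to at most $49\gamma^{3/2}$.

In the terminology of~\cite{ZMV}, the secret queries achieve a damage prevention ratio of $1-O(\sqrt\gamma)$. The weakness of public queries does not contradict the experiments there, in which all targets lie among ten nodes.

\subsection{The End of the Plateau}

If $\rho n\to\infty$ and $k\rho/n\to\infty$, both values tend to $V(0)$ for every $\delta$. To see this, fix a block model $\eta$-close to $W$, ignore $H$, and apply Lemma~\ref{lem:select} to all $q^n$ predictions $z^*(B^c)$, $c\in[q]^n$. The one given by the true labels has expected loss at most $V(0)+4\eta+o(1)$. So the condition $k\rho/n\to0$ in Theorem~\ref{thm:value} is at the correct scale.

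\section{Conclusion}

On graphon networks of growing degree, a few secret reliable queries reduce every deletion attack to anonymization. For a known model with $q$ types this takes $\Theta(\log^2q/\rho)$ queries in the worst case. Further queries give no asymptotic gain until their number is of order $n/\rho$, and announced queries can be neutralized up to that same scale. The dependence of our bounds on $\eps$ is far from practical. Finding the right dependence, and the value of the game at bounded degree or with $\Theta(n/\rho)$ queries, remain open.

\end{document}
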